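# Solution selection by the randomized block coordinate descent method with convex penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized block coordinate descent (RBCD) method of Jin and Liu solves a linear ill-posed problem $\sum_{i=1}^b A_ix_i=y$ one block at a time, and uses a strongly convex penalty $\mathcal R$ to favour solutions with prescribed features. We ask which solution it selects. In Hilbert spaces, the iterates stopped by the discrepancy principle converge strongly to the solution minimizing $\mathcal R-\langle\eta,\cdot\rangle$, where $\eta$ is a random vector created by the sampling. For $\mathcal R=\lambda J+\frac12\|\cdot\|^2$ and step size $\gamma$, we determine the law of this solution as $\lambda\to\infty$. If $\gamma\lambda\to\theta<\infty$, the limit is the projection of $\sqrt\theta\,G$ onto the set of $J$-minimizing solutions, where $G$ is a Gaussian vector built from the inverse scale space flow. For a fixed step size and a sparsity penalty, the limit is a random vertex of that set, and its law does not depend on the step size. We also find the worst-case excess of $J$ caused by the sampling, with the sharp asymptotic constant, and a condition for exact sparse recovery that is optimal up to a constant factor.

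## 1. Introduction

Let $X_1,\dots,X_b$ and $\mathcal Y$ be separable real Hilbert spaces, and let $A_i:X_i\to\mathcal Y$ be bounded linear operators. We study the equation

$$Ax:=\sum_{i=1}^bA_ix_i=y,\qquad x\in\mathcal X:=X_1\times\dots\times X_b,\tag{1}$$

given data $y^\delta$ with $\|y^\delta-y\|\le\delta$. In snapshot video imaging, $x_i$ is a frame and $A_i$ is multiplication by a mask. In tomography, the $x_i$ may be pixels or patches of an image. Such problems often have many solutions. One then chooses a convex penalty $\mathcal R$ and looks for

$$x^\dagger:=\arg\min\{\mathcal R(x):Ax=y\}.$$

A common choice is

$$\mathcal R(x)=\lambda J(x)+\tfrac12\|x\|^2,\tag{2}$$

where $J$ is an $\ell^1$ norm or a total variation and $\lambda$ is large.

Let $P_i$ be the orthogonal projection of $\mathcal X$ onto its $i$th factor. For penalties that are sums over the blocks, Jin and Liu [6, Algorithm 3] proposed the following method, in which a step changes only one block.

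**Algorithm 1** (RBCD with a convex penalty). Fix $\gamma>0$ and set $\xi_0^\delta=0$. For $k=0,1,\dots$:

1. Set $x_k^\delta=\arg\min_x\{\mathcal R(x)-\langle\xi_k^\delta,x\rangle\}$ and $r_k^\delta=Ax_k^\delta-y^\delta$.
2. Draw $i_k$ uniformly from $\{1,\dots,b\}$, independently of the past.
3. Set $\xi_{k+1}^\delta=\xi_k^\delta-\gamma P_{i_k}A^*r_k^\delta$.

For $b=1$ this is the linearized Bregman iteration, or Landweber iteration with a convex penalty [1, 8, 20]. It finds $x^\dagger$ because $\xi_k^\delta$ stays in $\operatorname{Ran}(A^*)$. Methods that sample equations share this property [7, 19], but methods that sample unknowns lose it. In particular, the randomized Gauss–Seidel method is known to miss the least norm solution of an underdetermined system [11].

The optimization literature on randomized coordinate methods, for instance [4, 14], bounds the objective value and so does not distinguish between solutions. The regularization theory of [18] treats a cyclic method, without a penalty, for operators of tensor product form. For Algorithm 1 with exact data, Jin and Liu proved almost sure convergence to some random solution when $\mathcal X$ is finite dimensional. They also identified this solution with $x^\dagger$ under a boundedness condition, but that identification does not hold in general (Remark 2.6).

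We therefore ask which solution Algorithm 1 selects, and how much of the intended effect of the penalty survives. We first show, in Hilbert spaces, that the selected solution minimizes a randomly tilted penalty $\mathcal R-\langle\eta,\cdot\rangle$. For the penalty (2), the tilt has size $\sqrt{\gamma\lambda}$. At a fixed step size it is thus small compared with $\lambda J$ and large compared with the quadratic term. Consequently it is the sampling that chooses among the $J$-minimizing solutions.

Our main result, Theorem 3.4, gives the limit law of this choice. For basis pursuit, the method returns a vertex of the solution polytope with probability tending to one, and every vertex has positive limiting probability. We then prove estimates uniform in $b$, which show that sparse recovery survives when $\lambda/\gamma$ is large compared with $\log b$.

Random linear terms are a familiar device for isolating a vertex [13], and sampling noise is known to change the implicit regularizer of stochastic gradient descent in diagonal linear networks [16]. The link between the deterministic linearized Bregman iteration and the inverse scale space flow is also known [3, 15]. We are not aware of an earlier limit law for the solution selected by a randomized coordinate method with a penalty.

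Section 2 proves convergence and identifies the tilt. Section 3 derives the limit law, and Section 4 contains the estimates uniform in $b$. Section 5 works out two examples, the second of which shows that these estimates are sharp.

## 2. Convergence analysis

Let $\mathcal F_k$ be generated by $i_0,\dots,i_{k-1}$. The data $y^\delta$ are deterministic, and we drop the superscript $\delta$ for exact data. Put $L:=\max_i\|A_i\|^2$. The following is assumed throughout.

**Assumption 2.1.** The function $\mathcal R(x)=\sum_i\mathcal R_i(x_i)$ is proper and lower semicontinuous, and $\mathcal R-\frac12\|\cdot\|^2$ is convex. The set $S:=\{x\in\operatorname{dom}\mathcal R:Ax=y\}$ is nonempty, and $0<\gamma L<2$.

Any other modulus of strong convexity reduces to this one by rescaling $\mathcal R$ and $\gamma$. The step size condition is weaker than the condition $\gamma\|A\|^2<2$ of [6], by a factor of up to $b$.

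We use the following standard facts. The conjugate $\mathcal R^*$ is differentiable, $\nabla\mathcal R^*$ acts blockwise and is firmly nonexpansive, and $x_k^\delta=\nabla\mathcal R^*(\xi_k^\delta)$. The Bregman distance satisfies

$$D(z,\xi):=\mathcal R(z)+\mathcal R^*(\xi)-\langle\xi,z\rangle\ge\tfrac12\|z-\nabla\mathcal R^*(\xi)\|^2 .$$

For $\zeta\in\mathcal X$ let

$$F_\zeta:=\mathcal R-\langle\zeta,\cdot\rangle,\qquad T(\zeta):=\arg\min_SF_\zeta .$$

The map $T$ is nonexpansive, and $T(0)=x^\dagger$.

### 2.1. Energy estimate

Put $h:=\gamma/b$ and $\beta:=\gamma/(2-\gamma L)$. We split each step as

$$\xi_{k+1}^\delta-\xi_k^\delta=-hA^*r_k^\delta+d_k^\delta,\qquad d_k^\delta:=-\gamma\big(P_{i_k}-b^{-1}I\big)A^*r_k^\delta,$$

so that $\mathbb E[d_k^\delta|\mathcal F_k]=0$. As in [4, 14], we add a multiple of the objective to the distance, and set

$$V_k^\delta(z):=D(z,\xi_k^\delta)+\beta\|r_k^\delta\|^2 .$$

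**Lemma 2.2.** *Along every sample path, $\|r_k^\delta\|$ is nonincreasing, and for all $z\in S$,*

$$V_{k+1}^\delta(z)\le V_k^\delta(z)-h\langle r_k^\delta,Ax_k^\delta-y\rangle+\langle d_k^\delta,x_k^\delta-z\rangle.\tag{3}$$

*Proof.* The increment $e:=x_{k+1}^\delta-x_k^\delta$ lies in block $i_k$. Hence

$$q:=\langle\xi_{k+1}^\delta-\xi_k^\delta,e\rangle=-\gamma\langle r_k^\delta,Ae\rangle,$$

and $q\ge\|e\|^2$ by firm nonexpansiveness. Therefore

$$\|r_{k+1}^\delta\|^2-\|r_k^\delta\|^2=-2q/\gamma+\|Ae\|^2\le-(2/\gamma-L)q=-q/\beta .$$

By the convexity of $\mathcal R^*$,

$$D(z,\xi_{k+1}^\delta)-D(z,\xi_k^\delta)\le\langle\xi_{k+1}^\delta-\xi_k^\delta,x_{k+1}^\delta-z\rangle=q+\langle-hA^*r_k^\delta+d_k^\delta,x_k^\delta-z\rangle .$$

Adding $\beta$ times the previous inequality gives (3). ∎

### 2.2. Strong convergence

For exact data define

$$p_k:=-h\sum_{j<k}r_j,\qquad\eta_k:=\sum_{j<k}d_j,\qquad Q_k:=h\sum_{j<k}\|r_j\|^2,\qquad Q:=\lim_kQ_k .$$

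Then $\xi_k=A^*p_k+\eta_k$, and $(\eta_k)$ is a martingale with $\mathbb E[\|d_k\|^2|\mathcal F_k]\le\gamma\|A\|^2h\|r_k\|^2$. By (3) and Doob's inequality, every fixed $z\in S$ satisfies

$$\mathbb E[Q]\le V_0(z),\qquad\mathbb E\big[\sup_k\|\eta_k\|^2\big]\le4\gamma\|A\|^2V_0(z).\tag{4}$$

Thus $\eta_k$ converges almost surely and in mean square. We call its limit $\eta$ the *tilt*.

Since $\mathcal R^*(\xi_k)=\langle\xi_k,x_k\rangle-\mathcal R(x_k)$, we have for $z\in S$

$$0\le D(z,\xi_k)=F_{\eta_k}(z)-F_{\eta_k}(x_k)+\langle p_k,r_k\rangle.\tag{5}$$

The monotonicity of the residual gives

$$|\langle p_k,r_k\rangle|\le h\sum_{j<k}\|r_j\|\,\|r_k\|\le Q_k.\tag{6}$$

**Theorem 2.3.** *Let $\bar x:=T(\eta)$. Then $V_k(\bar x)\to0$ almost surely and in expectation. In particular, $x_k\to\bar x$ in norm, almost surely and in mean square.*

*Proof.* Fix a path on which $Q<\infty$ and $\eta_k\to\eta$. Then $r_k\to0$. Dominated convergence for the sum in (6) gives $\langle p_k,r_k\rangle\to0$.

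By (5), $F_{\eta_k}(x_k)$ is bounded above, so $(x_k)$ is bounded by strong convexity. Each weak cluster point solves (1). Weak lower semicontinuity therefore yields

$$\liminf_kF_{\eta_k}(x_k)=\liminf_kF_\eta(x_k)\ge F_\eta(\bar x).$$

Taking $z=\bar x$ in (5), we obtain $D(\bar x,\xi_k)\to0$, and hence $V_k(\bar x)\to0$.

For the convergence in expectation, note that $\|\bar x\|\le\|x^\dagger\|+\|\eta\|$ and

$$F_{\eta_k}(\bar x)\le F_\eta(x^\dagger)+\|\eta-\eta_k\|\,\|\bar x\|,\qquad-F_{\eta_k}(x_k)\le\mathcal R^*(\eta_k)\le C(1+\|\eta_k\|^2).$$

By (5) and (6), $V_k(\bar x)\le C'(1+\sup_j\|\eta_j\|^2)+Q$. This bound is integrable by (4), so dominated convergence applies. ∎

### 2.3. The discrepancy principle

**Theorem 2.4.** *Let $\tau>1$, and let $k_\delta$ be the first index with $\|r_k^\delta\|\le\tau\delta$. Then $\mathbb E[k_\delta]<\infty$ and*

$$\lim_{\delta\to0}\mathbb E\big[\|x_{k_\delta}^\delta-\bar x\|^2\big]=0 .$$

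*Proof.* For $k<k_\delta$,

$$\langle r_k^\delta,Ax_k^\delta-y\rangle\ge\|r_k^\delta\|(\|r_k^\delta\|-\delta)\ge\tau(\tau-1)\delta^2 .$$

Thus (3) gives $h\tau(\tau-1)\delta^2\,\mathbb E[k_\delta]\le V_0^\delta(x^\dagger)$.

Fix $n$ and let $z_n:=\mathbb E[\bar x|\mathcal F_n]$. By Jensen's inequality, $z_n\in S$ and $\mathbb E[V_n(z_n)]\le\mathbb E[V_n(\bar x)]$. As $z_n$ is $\mathcal F_n$-measurable, (3) shows that $V^\delta_{k\wedge k_\delta}(z_n)$, $k\ge n$, is a nonnegative supermartingale. Fatou's lemma gives

$$\tfrac12\mathbb E\big[\|x_{k_\delta}^\delta-z_n\|^2\big]\le\mathbb E\big[V^\delta_{n\wedge k_\delta}(z_n)\big].$$

There are finitely many choices of $i_0,\dots,i_{n-1}$. For each of them, $\xi_j^\delta\to\xi_j$ and $r_j^\delta\to r_j$ for $j\le n$. If $k_\delta=j<n$ along a sequence $\delta\to0$, then $r_j=0$, and so $\xi_n=\xi_j$. The right-hand side therefore tends to $\mathbb E[V_n(z_n)]$.

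We also have $\mathbb E[\|z_n-\bar x\|^2]\le\mathbb E[\|x_n-\bar x\|^2]\le2\mathbb E[V_n(\bar x)]$. Hence

$$\limsup_{\delta\to0}\mathbb E\big[\|x_{k_\delta}^\delta-\bar x\|^2\big]\le8\,\mathbb E[V_n(\bar x)].$$

Now let $n\to\infty$ and use Theorem 2.3. ∎

### 2.4. When the tilt has no effect

**Proposition 2.5.** *Let $\mathcal R$ be finite valued. Then $\bar x=x^\dagger$ almost surely for every $y\in\operatorname{Ran}(A)$ if and only if $\ker A=\ker A_1\times\dots\times\ker A_b$.*

*Proof.* If the kernel has this form, each $d_k$ is orthogonal to it. Then $\langle\eta,\cdot\rangle$ is constant on $S$, and $\bar x=x^\dagger$.

Otherwise, after renumbering, there is $v\in\ker A$ with $A_1v_1\ne0$. Take

$$y=Ax_0+A_1v_1=Ax_0-\sum_{i\ge2}A_iv_i,$$

and suppose that $\bar x=x^\dagger$ almost surely. Let $\mathcal I$ be either $\{1\}$ or $\{2,\dots,b\}$. Equation (1) remains solvable when the blocks outside $\mathcal I$ are frozen at their initial values. Theorem 2.3, applied to this smaller problem, gives a sequence of indices in $\mathcal I$ along which $V_n(z)\to0$, for some $z\in S$ that agrees with $x_0$ outside $\mathcal I$.

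With positive probability, Algorithm 1 follows this sequence for $n$ steps. On that event, (3) and Fatou's lemma give $\mathbb E[\|\bar x-z\|^2|\mathcal F_n]\le2V_n(z)$. Letting $n\to\infty$, we find $x^\dagger=z$. The two choices of $\mathcal I$ together force $x^\dagger=x_0$, which contradicts $Ax_0\ne y$. ∎

**Remark 2.6.** Consider $x_1+x_2=1$ with $\mathcal R=\frac12\|\cdot\|^2$ and $\gamma=\frac12$. The iterates stay in $[0,1]^2$, and

$$\bar x_1=\sum_{k\ge0}2^{-k-1}\mathbf 1_{\{i_k=1\}}$$

is uniformly distributed on $[0,1]$. Thus bounded iterates do not imply $\bar x=x^\dagger$, contrary to Remark 2.5 and Theorems 3.4 and 3.5 of [6]. The argument there treats $\bar x$ as $\mathcal F_k$-measurable. The conclusions of [6] for tensor product operators are not affected, because those operators satisfy the kernel condition above.

## 3. The law of the selected solution

From now on $\mathcal R$ has the form (2). In this section $A$, $y$ and $J$ are fixed, $\lambda\to\infty$, and $\gamma$ may depend on $\lambda$.

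**Assumption 3.1.** We have $J(x)=\sum_iJ_i(x_i)$, where each $J_i:X_i\to[0,\infty]$ is convex and lower semicontinuous with $J_i(0)=0$. The value $m:=\inf\{J(x):Ax=y\}$ is finite, and $\gamma L\le\mu$ for a fixed $\mu<2$. There is a constant $C_0$ such that

$$\|x\|\le C_0(1+J(x)+\|Ax\|)\quad\text{for all }x\in\mathcal X.\tag{7}$$

Condition (7) holds for $\ell^1$ penalties. By the Poincaré inequality, it also holds for the framewise total variation used in the video experiments of [6], provided the masks are linearly independent. It implies that

$$M:=\{x:Ax=y,\ J(x)=m\}$$

is nonempty, bounded, closed and convex. We write $\Pi_M$ for the metric projection onto $M$. Since $x_0=0$, for $z\in M$ we have

$$V_0(z)=\lambda m+\tfrac12\|z\|^2+\beta\|y\|^2=\lambda m+O(1).\tag{8}$$

### 3.1. The inverse scale space flow

Define

$$\Phi(v):=J^*(A^*v)-\langle v,y\rangle,\qquad v\in\mathcal Y.$$

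Here $J^*\ge0$ and $\Phi(0)=0$. By (7), the convex function $w\mapsto\inf\{J(x):Ax=w\}$ is lower semicontinuous. Its conjugate is $J^*\circ A^*$, so biconjugation gives $\inf\Phi=-m$.

By [2, Theorem 3.6], the problem

$$-u'(t)\in\partial\Phi(u(t))\ \text{ for a.e. }t>0,\qquad u(0)=0,$$

has a unique locally absolutely continuous solution, and $\int_0^t\|u'\|^2=-\Phi(u(t))$. This is the dual form of the inverse scale space flow [3]. Integrating $\frac{d}{dt}\frac12\|u-v\|^2\le\Phi(v)-\Phi(u)$ gives $\Phi(u(t))\le\Phi(v)+\|v\|^2/(2t)$ for all $v$. Hence

$$\lim_{t\to\infty}\Phi(u(t))=-m,\qquad\int_0^\infty\|u'(t)\|^2\,dt=m.\tag{9}$$

Let $\Delta:=h/\lambda$ and $t_k:=k\Delta$. Let $u_\lambda$ be the piecewise linear function with $u_\lambda(t_k)=p_k/\lambda$, so that $u_\lambda'=-r_k$ on $(t_k,t_{k+1})$. Write $\mathcal H:=L^2(0,\infty;\mathcal Y)$.

The covariance of the tilt is quadratic in the residuals, so we need their strong convergence on the whole half-line. This is possible because the leading constant in (8) equals the energy in (9).

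**Lemma 3.2.** *As $\lambda\to\infty$, $\mathbb E[\|u_\lambda'-u'\|_{\mathcal H}^2]\to0$.*

*Proof.* We have $\|u_\lambda'\|^2_{\mathcal H}=Q/\lambda$. By (4), (8) and (9),

$$\limsup_{\lambda\to\infty}\mathbb E\big[\|u_\lambda'\|_{\mathcal H}^2\big]\le m=\|u'\|_{\mathcal H}^2 .$$

It is thus enough to show that $\mathbb E[\langle u_\lambda',u'\rangle_{\mathcal H}]\to m$. These inner products are bounded in mean square, so convergence in probability suffices.

For $\lambda\ge1$, (4) shows that the event

$$\Omega_{\lambda,K}:=\Big\{Q+\sup_k\|\eta_k\|^2\le K\lambda\Big\}$$

has probability at least $1-C/K$. It therefore suffices to prove a deterministic statement. Fix $K$, a sequence $\lambda_n\to\infty$ and one sample path in each $\Omega_{\lambda_n,K}$, and let $u_n$ be the corresponding functions. We claim that $u_n'\rightharpoonup u'$ in $\mathcal H$.

Since $\|u_n'\|^2_{\mathcal H}\le K$, we may assume that $u_n'\rightharpoonup v'$ for some $v$ with $v(0)=0$, and we must show that $v=u$. For each $t$ we then have $u_n(t)\rightharpoonup v(t)$ and $\|u_n(t)\|\le\sqrt{Kt}$.

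For $z\in M$, (5) and (6) give

$$\lambda J(x_k)+\tfrac12\|x_k-\eta_k\|^2\le\lambda m+\tfrac12\|z-\eta_k\|^2+Q .$$

On the chosen paths, $J(x_k)$ is therefore bounded uniformly in $k$ and $n$. The same holds for $\|x_k\|$, by (7) and $\|r_k\|\le\|y\|$.

For $t\in[t_k,t_{k+1})$ put $x^n(t):=x_k$ and $\zeta^n(t):=(\xi_k-x_k)/\lambda_n$. Then $\zeta^n\in\partial J(x^n)$ and $Ax^n=y-u_n'$ almost everywhere. Moreover,

$$\|\zeta^n(t)-A^*u_n(t)\|\le\frac{\|\eta_k\|+\|x_k\|}{\lambda_n}+\Delta\|A\|\,\|y\|\to0$$

uniformly in $t$. The subgradient inequality $J^*(A^*u)\ge J^*(\zeta^n)+\langle A^*u-\zeta^n,x^n\rangle$ now reads

$$\langle u_n-u,u_n'\rangle\le\Phi(u)-J^*(\zeta^n)+\langle u_n,y\rangle+o(1),$$

with an error uniform in $t$. Subtracting $\langle u_n-u,u'\rangle$ and integrating, we get

$$\tfrac12\|u_n(t)-u(t)\|^2\le\int_0^t\big[\Phi(u)-J^*(\zeta^n)+\langle u_n,y\rangle-\langle u_n-u,u'\rangle\big]ds+o(1).$$

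We have $\zeta^n(s)\rightharpoonup A^*v(s)$, and $J^*$ is nonnegative and weakly lower semicontinuous. Fatou's lemma applies to the term $J^*(\zeta^n)$, and dominated convergence to the linear terms. Thus

$$\limsup_n\tfrac12\|u_n(t)-u(t)\|^2\le\int_0^t\big[\Phi(u)-\Phi(v)-\langle v-u,u'\rangle\big]ds\le0,$$

where the last step uses $-u'\in\partial\Phi(u)$. Hence $v=u$. ∎

### 3.2. The limit law

Let $B_1,\dots,B_b$ be independent real Brownian motions. Define

$$G=(G_1,\dots,G_b),\qquad G_i:=A_i^*\int_0^\infty u'(t)\,dB_i(t).$$

This is a centred Gaussian vector with independent blocks, and its law depends only on $A_1,\dots,A_b$, $y$ and $J$. The variance of $\langle G,x\rangle$ is

$$\sigma^2(x)=\sum_{i=1}^b\int_0^\infty\langle u'(t),A_ix_i\rangle^2\,dt .$$

**Lemma 3.3.** *As $\lambda\to\infty$, $\eta/\sqrt{\gamma\lambda}$ converges in distribution in $\mathcal X$ to a random vector $Z$ with $Z-G\in\operatorname{Ran}(A^*)$.*

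*Proof.* For $f\in\mathcal H$, let $f_k$ be the mean of $f$ over $(t_k,t_{k+1})$. Put

$$Z_\lambda(f):=\sqrt{b\Delta}\sum_{k\ge0}(P_{i_k}-b^{-1}I)A^*f_k,\qquad Z(f):=\sum_{i=1}^b(P_i-b^{-1}I)A^*\int_0^\infty f\,dB_i .$$

In $Z_\lambda$ we also allow random $f$, provided each $f_k$ is $\mathcal F_k$-measurable. By orthogonality of the summands,

$$\mathbb E[\|Z_\lambda(f)\|^2]\le\|A\|^2\,\mathbb E[\|f\|_{\mathcal H}^2],\qquad\mathbb E[\|Z(f)\|^2]\le\|A\|^2\|f\|_{\mathcal H}^2.\tag{10}$$

Let $f$ be a deterministic step function of compact support. Then $Z_\lambda(f)$ is a sum of independent centred vectors of norm $O(\sqrt\Delta)$, all lying in a fixed finite dimensional space. Its covariance tends to that of $Z(f)$. Lindeberg's theorem shows that $Z_\lambda(f)\to Z(f)$ in distribution. By (10) and density, this extends to every deterministic $f\in\mathcal H$.

Since $b\Delta=\gamma/\lambda$, we have $\eta/\sqrt{\gamma\lambda}=Z_\lambda(u_\lambda')$. Lemma 3.2 and (10) give $Z_\lambda(u_\lambda'-u')\to0$ in mean square. The assertion follows with $Z:=Z(u')$. ∎

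**Theorem 3.4.** *Let Assumption 3.1 hold, and let $\lambda\to\infty$ with $\gamma\lambda\to\theta\in[0,\infty]$.*

*(i) If $\theta<\infty$, then $\bar x\to\Pi_M(\sqrt\theta\,G)$ in distribution in $\mathcal X$.*

*(ii) Let $\theta=\infty$, and suppose that $\sigma(x-x')>0$ for all distinct $x,x'\in M$. Then $\langle G,\cdot\rangle$ almost surely has a unique maximizer $x_G$ on $M$, which is therefore an extreme point of $M$. For every $v\in\mathcal X$, $\langle\bar x,v\rangle\to\langle x_G,v\rangle$ in distribution.*

*Proof.* We argue along a sequence of values of $\lambda$. As $\bar x=T(\eta)$ is a function of $\eta$, Skorokhod's representation theorem lets us assume that $\eta/\sqrt{\gamma\lambda}\to Z$ almost surely. Linear functionals from $\operatorname{Ran}(A^*)$ are constant on $M$, so we may replace $G$ by $Z$ in both limits.

For $z\in M$, strong convexity gives $F_\eta(\bar x)+\frac12\|\bar x-z\|^2\le F_\eta(z)$. Equivalently,

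$$2\lambda(J(\bar x)-m)+\|\bar x-z\|^2\le\|z-\eta\|^2-\|\bar x-\eta\|^2=\|z\|^2-\|\bar x\|^2+2\langle\eta,\bar x-z\rangle.\tag{11}$$

Fix a realization for which $\eta/\sqrt{\gamma\lambda}\to Z$, so that $\|\eta\|=O(\sqrt\lambda)$. The middle expression in (11) shows that $J(\bar x)$ is bounded, and then $\bar x$ is bounded by (7). The last expression now shows that $J(\bar x)\to m$. Hence every weak cluster point $x^*$ of $\bar x$ lies in $M$.

If $\theta<\infty$, take $z=\Pi_M(\sqrt\theta Z)$. Along a subsequence with $\bar x\rightharpoonup x^*$, (11) yields

$$\limsup\|\bar x-z\|^2\le\|z-\sqrt\theta Z\|^2-\|x^*-\sqrt\theta Z\|^2\le0 .$$

This proves (i).

If $\theta=\infty$, divide (11) by $\sqrt{\gamma\lambda}$. The left-hand side is nonnegative, so $\langle Z,x^*-z\rangle\ge0$ for all $z\in M$. It remains to prove that the maximizer is unique, for which we adapt [9, Lemma 2.6].

Write $G=\sum_ng_nw_n$, with $w_n\in\mathcal X$ and independent standard normal $g_n$. Given the other coefficients, $\max_{x\in M}\langle G,x\rangle$ is a finite convex function of $g_n$. It is thus almost surely differentiable at the realized value. For each maximizer $x$, the number $\langle w_n,x\rangle$ is a subgradient there. Almost surely, then, any two maximizers satisfy

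$$\sigma^2(x-x')=\sum_n\langle w_n,x-x'\rangle^2=0,$$

and so they coincide. ∎

For sparsity penalties, the hypothesis of (ii) holds automatically. The next result covers basis pursuit, joint sparsity in Hilbert spaces, and linear programs in standard form with positive costs.

**Corollary 3.5.** *Let $J_i(x_i)=c_i\|x_i\|$ on a closed convex cone $K_i\subset X_i$ and $J_i=\infty$ elsewhere, where $c_i>0$. Assume that (1) has a solution in $K_1\times\dots\times K_b$. Then $M$ is a polytope.*

*Let $\lambda\to\infty$ with $\gamma L\le\mu<2$ and $\gamma\lambda\to\infty$, for instance with $\gamma$ fixed. Then $\bar x\to x_G$ in distribution in $\mathcal X$. The law of $x_G$ does not depend on $\gamma$, and its support is exactly the set of vertices of $M$. If all blocks are one dimensional, then $\mathbb P(\bar x=v)\to\mathbb P(x_G=v)$ for every vertex $v$.*

*Proof.* The $J_i$ are convex and their sum is constant on $M$, so each of them is affine on $M$. By the equality case of the triangle inequality, all nonzero $i$th components of points of $M$ are positive multiples of one unit vector $e_i\in K_i$. Let $E$ be the set of indices for which such components exist. Then $M$ is isometric to the polytope

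$$\Big\{s\in[0,\infty)^E:\ \sum_{i\in E}s_iA_ie_i=y,\ \ \sum_{i\in E}c_is_i=m\Big\}.$$

By homogeneity, $J^*$ takes only the values $0$ and $\infty$. Since $\Phi(u(t))$ is finite, $J^*(A^*u(t))=0$. For $x\in M$ we therefore have

$$\sum_{i=1}^b\big[J_i(x_i)-\langle u(t),A_ix_i\rangle\big]=m+\Phi(u(t)),$$

and each term on the left is nonnegative. By (9), $\langle u(t),A_ie_i\rangle\to c_i$ for $i\in E$.

As $u(0)=0$, the independent Gaussian variables $\langle G_i,e_i\rangle$, $i\in E$, all have positive variance. Thus Theorem 3.4(ii) applies. The normal cone at each vertex has interior points in $\mathbb R^E$, so each vertex has positive probability.

In the proof of Theorem 3.4 we have $\bar x\rightharpoonup x_G$ and $J(\bar x)\to J(x_G)$. Together these force $\|\bar x_i\|\to\|x_{G,i}\|$ for every $i$, and hence convergence in norm.

For one dimensional blocks we use an exact penalty argument, as in [12]. By Hoffman's error bound for linear inequalities [5], there is $c>0$ with $J(x)-m\ge c\operatorname{dist}(x,M)$ for all solutions $x$. Keep the realization from the proof of Theorem 3.4, and let $v$ be the maximizing vertex. For large $\lambda$ we have $\|\eta-v\|\le c\lambda$, and $\langle\eta-v,v'-v\rangle\le0$ for all vertices $v'$. Every solution $x$ then satisfies

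$$\langle\eta-v,x-v\rangle\le\langle\eta-v,x-\Pi_Mx\rangle\le\lambda(J(x)-J(v)).$$

This implies $F_\eta(x)\ge F_\eta(v)$, so $\bar x=v$. ∎

**Remark 3.6.** Taking $\eta=0$ in (11) shows that $x^\dagger\to\Pi_M(0)$. In the setting of Corollary 3.5, suppose that $M$ has more than one point. Then the limit law is not a point mass for any $\theta>0$. Hence $\bar x-x^\dagger\to0$ in probability if and only if $\gamma\lambda\to0$. No fixed step size is small enough.

## 4. Estimates uniform in the number of blocks

We now let the problem vary. Write

$$|x|_1:=\sum_i\|x_i\|,\qquad|\zeta|_\infty:=\max_i\|\zeta_i\| .$$

In addition to Assumption 3.1, we suppose in this section that

$$J\ge|\cdot|_1,\qquad\gamma L\le1,\qquad m>0.\tag{12}$$

Besides sparsity penalties, the first condition admits the total variation of planar frames extended by zero, by the Sobolev inequality. The governing parameter is

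$$N:=\frac{\lambda}{\gamma Lm}.$$

We use the Bernstein form of an inequality of Pinelis [17, Theorem 3.4]. Let $(W_k)$ be a martingale in a separable Hilbert space with $W_0=0$. Suppose that its increments have norm at most $a$, and that their conditional second moments sum to at most $s^2$. Then

$$\mathbb P\big(\sup_k\|W_k\|\ge t\big)\le2\exp\Big(-\frac{t^2}{2s^2+2at/3}\Big).\tag{13}$$

**Lemma 4.1.** *If $0<\varepsilon\le1/10$ and $\varepsilon\lambda\ge2m$, then*

$$\mathbb P(|\eta|_\infty>\varepsilon\lambda)\le(2b+2)\exp\Big(-\frac{\varepsilon^2N}{2+15\varepsilon}\Big).$$

*Proof.* Fix $z\in M$. By (12) we have $|z|_1\le m$, $\|r_k\|\le\|y\|\le\sqrt L\,m$ and $\beta\le\gamma$. Thus (8) gives

$$V_0(z)\le\lambda m+\tfrac32m^2\le(1+\varepsilon)\lambda m .$$

Put $a:=\gamma Lm=\lambda/N$. The blocks of $d_k$ satisfy

$$\|d_{k,i}\|\le a,\qquad\mathbb E[\|d_{k,i}\|^2|\mathcal F_k]\le\gamma Lh\|r_k\|^2 .$$

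Likewise, for $\mathcal F_k$-measurable $v$,

$$|\langle d_k,v\rangle|\le a|v|_1,\qquad\mathbb E[\langle d_k,v\rangle^2|\mathcal F_k]\le\frac{\gamma^2}{b}\sum_i\langle A_i^*r_k,v_i\rangle^2\le\gamma Lh\|r_k\|^2|v|_1^2.\tag{14}$$

Let $q:=(1+7\varepsilon)\lambda m$. Let $\nu$ be the first $k$ with $|\eta_k|_\infty>\varepsilon\lambda$ or $Q_{k+1}>q$. This is a stopping time, because $Q_{k+1}$ is $\mathcal F_k$-measurable, and $Q_\nu\le q$. For $k<\nu$, (5) and (6) give

$$(1-\varepsilon)\lambda|x_k|_1\le(1+\varepsilon)\lambda m+\tfrac12m^2+q\le3\lambda m .$$

Hence $|x_k-z|_1\le5m$ for $k<\nu$.

Consider the $b+1$ martingales

$$\eta_{k\wedge\nu,i}\quad(1\le i\le b),\qquad\frac1{5m}\sum_{j<k\wedge\nu}\langle d_j,x_j-z\rangle .$$

Each satisfies the hypotheses of (13) with $s^2=\gamma Lq=(1+7\varepsilon)a\lambda$. Outside an event whose probability obeys the stated bound, all of them stay below $\varepsilon\lambda$ in norm.

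Suppose that they do, and that $\nu<\infty$. Then $|\eta_\nu|_\infty<\varepsilon\lambda$. Summing (3) and using $h\|y\|^2\le m^2$, we also get

$$Q_{\nu+1}\le V_0(z)+5\varepsilon\lambda m+m^2\le q .$$

This contradicts the definition of $\nu$. Thus $\nu=\infty$ and $|\eta|_\infty\le\varepsilon\lambda$. ∎

**Theorem 4.2.** *Let $0<\rho\le1/5$, and let $\hat x\in M$ satisfy*

$$J(x)\ge J(\hat x)+\rho|x-\hat x|_1\quad\text{for all solutions }x\text{ of (1)}.\tag{15}$$

*If $\lambda\ge4m/\rho$, then*

$$\mathbb P(\bar x\ne\hat x)\le(2b+2)\exp(-\rho^2N/14).$$

*Proof.* Apply Lemma 4.1 with $\varepsilon=\rho/2$. If $|\eta|_\infty\le\varepsilon\lambda$, then every solution $x$ satisfies

$$F_\eta(x)-F_\eta(\hat x)\ge\lambda\rho|x-\hat x|_1+\langle\hat x-\eta,x-\hat x\rangle\ge(\rho\lambda-m-\varepsilon\lambda)|x-\hat x|_1\ge0 .$$

Hence $\bar x=\hat x$. ∎

For basis pursuit, let $\Lambda$ be the support of $\hat x$. Suppose that the null space property $\|v_\Lambda\|_1\le\vartheta\|v_{\Lambda^c}\|_1$ holds for all $v\in\ker A$, with $\vartheta<1$. Then (15) holds for every $\rho\le(1-\vartheta)/(1+\vartheta)$. So the exact recovery known for the deterministic iteration [10] persists with high probability, from the same measurements, once $\lambda$ is large enough.

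The deterministic solution always satisfies $J(x^\dagger)\le(1+m/(2\lambda))\,m$. The next theorem bounds the additional loss caused by the sampling.

**Theorem 4.3.** *Consider a sequence of problems satisfying (12), and put*

$$\varepsilon_*:=\sqrt{\frac{2\log b}{N}}=\sqrt{\frac{2\gamma Lm\log b}{\lambda}} .$$

*Assume that $b\to\infty$, $\varepsilon_*\to0$ and $\lambda\varepsilon_*/m\to\infty$. Then for every $c>1$,*

$$\mathbb P\big(J(\bar x)\le(1+c\,\varepsilon_*)\,m\big)\to1 .$$

*Proof.* Take $1<c'<c$ and use the proof of Lemma 4.1 with $\varepsilon=c'\varepsilon_*$. It gives

$$\mathbb P(\nu<\infty)\le(2b+2)\,b^{-c'^2+o(1)}\to0 .$$

On $\{\nu=\infty\}$ we have $\eta=\eta_\nu$, and the inequality $F_\eta(\bar x)\le F_\eta(z)$ implies

$$(1-\varepsilon)\lambda J(\bar x)\le\lambda m+\tfrac12m^2-\langle\eta_\nu,z\rangle .$$

By (14),

$$\mathbb E[\langle\eta_\nu,z\rangle^2]\le\gamma Lq\,m^2\le\frac{2\lambda^2m^2}{N}=\frac{(\lambda m\varepsilon_*)^2}{\log b}.$$

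Thus $\langle\eta_\nu,z\rangle/(\lambda m\varepsilon_*)\to0$ in probability. Also $m^2/(\lambda m\varepsilon_*)\to0$ by hypothesis. Since $c'<c$ and $\varepsilon_*\to0$, the assertion follows. ∎

## 5. Examples

### 5.1. Tomography with two views

Let $x$ be an $n\times n$ image, with each pixel forming a block. Let $Ax$ consist of the $2n$ row and column sums. Take $y=(1,\dots,1)$, and let $J$ be the $\ell^1$ norm. Then $m=n$, and $M$ is the set of doubly stochastic matrices. By uniqueness and symmetry, $x^\dagger$ is the constant image $1/n$ for every $\lambda$.

The flow is $u(t)=\min\{t,\frac12\}\,y$, so the entries of $G$ are independent with variance $2$. If $\gamma\lambda\to\theta<\infty$, the limit in Theorem 3.4 is the doubly stochastic matrix nearest to a matrix of independent centred Gaussians of variance $2\theta$.

Now fix any $\gamma\in(0,1)$. The vertices of $M$ are the permutation matrices, and the law of $\bar x$ is invariant under permutations of the rows. Corollary 3.5 gives

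$$\lim_{\lambda\to\infty}\mathbb P(\bar x=v)=\frac1{n!}\quad\text{for every permutation matrix }v .$$

With the same data and the same penalty, the deterministic method returns a uniformly grey image, while RBCD returns $n$ bright pixels in random positions.

### 5.2. A single measurement

**Proposition 5.1.** *Let $0<c<1$. Let $b$, $\lambda$ and $\gamma\le1$ vary as in Theorem 4.3, with $L=m=1$. Consider the equation*

$$x_1+\vartheta(x_2+\dots+x_b)=1,\qquad\vartheta:=(1+c\,\varepsilon_*)^{-1},$$

*with scalar blocks and $J=|\cdot|_1$. Then, with probability tending to one, $\bar x_1=0$ and $J(\bar x)=1+c\,\varepsilon_*$.*

*Proof.* Here $N=\lambda/\gamma$. Since $\gamma\le1$, induction shows that $-1\le r_k\le0$, that each $\xi_{k,i}$ is nondecreasing in $k$, and that $x_{k,i}=(\xi_{k,i}-\lambda)_+$.

Generate the indices by $b$ independent Poisson clocks of rate one. Choose $\kappa>0$ with $c+\kappa<1$, and put $t:=(1-\kappa\varepsilon_*)N$. As $\varepsilon_*\sqrt N\to\infty$, Chebyshev's inequality shows that, with probability tending to one, clock 1 rings at most $(1-\kappa\varepsilon_*/2)N$ times up to time $t$.

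A Poisson variable of mean $t$ exceeds $t+s$ with probability $\exp(-(1+o(1))s^2/(2t))$ when $s/\sqrt t\to\infty$ and $s/t\to0$. Hence each of the other clocks rings at least $N/\vartheta$ times up to time $t$ with probability $b^{-(c+\kappa)^2+o(1)}$. By independence, at least one of them does so with probability tending to one.

On these two events, at time $t$ we have

$$\xi_1\le\lambda-\kappa\varepsilon_*\lambda/2,\qquad\xi_j\ge\lambda\ \text{ for some }j\ge2 .$$

Indeed, if all components of $\xi$ were below $\lambda$, the residual would have been $-1$ throughout. The fast clock would then have raised its component to at least $\gamma\vartheta\cdot N/\vartheta=\lambda$.

After time $t$, each ring of clock $j$ multiplies the residual by $1-\gamma\vartheta^2$, and no ring increases its modulus. Given the past, the expected modulus of the residual at time $t+s$ is thus at most $e^{-\gamma\vartheta^2s}$. The expected further increase of $\xi_1$ is at most

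$$\gamma\int_0^\infty e^{-\gamma\vartheta^2s}\,ds=\vartheta^{-2}.$$

Since $\varepsilon_*\lambda\to\infty$, Markov's inequality shows that, with probability tending to one, $\xi_1$ never reaches $\lambda$. Then $\bar x_1=0$, and $J(\bar x)=1/\vartheta$ because $\bar x\ge0$. ∎

The constant $\sqrt2$ in $\varepsilon_*$ is therefore optimal. In this example, $\hat x=(1,0,\dots,0)$ satisfies (15) with $\rho=(1-\vartheta)/(1+\vartheta)\sim c\,\varepsilon_*/2$. Eventually $x^\dagger=\hat x$, because $\rho\lambda\to\infty$. Yet RBCD misses $\hat x$ with probability tending to one, while $\rho^2N\sim\frac12c^2\log b$. So the requirement $\rho^2N\gtrsim\log b$ in Theorem 4.2 can be improved by at most a constant factor.

## 6. Conclusions

RBCD with a strongly convex penalty is a regularization method in Hilbert spaces, for every discrepancy parameter $\tau>1$ and with a step size governed by the norms of the individual blocks. The solution it approximates minimizes a randomly tilted penalty. For the penalty (2), the product $\gamma\lambda$ controls the choice among the $J$-minimizing solutions. Small values give the one of least norm, and for sparsity penalties large values give a random vertex. A sharp minimizer of $J$ is still recovered exactly with high probability, and the weight needed for this grows like $\log b$.

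The limit law was obtained by letting $\delta\to0$ before $\lambda\to\infty$, and we have not treated a fixed noise level. For $\theta=\infty$ we have also not determined how ties are resolved in directions where $G$ has zero variance. Such directions are excluded for the penalties of Corollary 3.5, but not for total variation.

## References

[1] R. I. Boţ and T. Hein, *Iterative regularization with a general penalty term: theory and application to $L^1$ and TV regularization*, Inverse Problems, 28 (2012), 104010.

[2] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[3] M. Burger, G. Gilboa, S. Osher and J. Xu, *Nonlinear inverse scale space methods*, Commun. Math. Sci., 4 (2006), pp. 179–212.

[4] T. Gao, S. Lu, J. Liu and C. Chu, *Randomized Bregman coordinate descent methods for non-Lipschitz optimization*, arXiv:2001.05202.

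[5] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[6] Q. Jin and D. Liu, *Randomized block coordinate descent method for linear ill-posed problems*, arXiv:2405.13340. Statement numbers refer to the arXiv version.

[7] Q. Jin, X. Lu and L. Zhang, *Stochastic mirror descent method for linear ill-posed problems in Banach spaces*, Inverse Problems, 39 (2023), 065010.

[8] Q. Jin and W. Wang, *Landweber iteration of Kaczmarz type with general non-smooth convex penalty functionals*, Inverse Problems, 29 (2013), 085011.

[9] J. Kim and D. Pollard, *Cube root asymptotics*, Ann. Statist., 18 (1990), pp. 191–219.

[10] M.-J. Lai and W. Yin, *Augmented $\ell_1$ and nuclear-norm models with a globally linearly convergent algorithm*, SIAM J. Imaging Sci., 6 (2013), pp. 1059–1091.

[11] A. Ma, D. Needell and A. Ramdas, *Convergence properties of the randomized extended Gauss–Seidel and Kaczmarz methods*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 1590–1604.

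[12] O. L. Mangasarian and R. R. Meyer, *Nonlinear perturbation of linear programs*, SIAM J. Control Optim., 17 (1979), pp. 745–752.

[13] K. Mulmuley, U. V. Vazirani and V. V. Vazirani, *Matching is as easy as matrix inversion*, Combinatorica, 7 (1987), pp. 105–113.

[14] Y. Nesterov, *Efficiency of coordinate descent methods on huge-scale optimization problems*, SIAM J. Optim., 22 (2012), pp. 341–362.

[15] S. Osher, F. Ruan, J. Xiong, Y. Yao and W. Yin, *Sparse recovery via differential inclusions*, Appl. Comput. Harmon. Anal., 41 (2016), pp. 436–469.

[16] S. Pesme, L. Pillaud-Vivien and N. Flammarion, *Implicit bias of SGD for diagonal linear networks: a provable benefit of stochasticity*, Adv. Neural Inf. Process. Syst., 34 (2021).

[17] I. Pinelis, *Optimum bounds for the distributions of martingales in Banach spaces*, Ann. Probab., 22 (1994), pp. 1679–1706.

[18] S. Rabanser, L. Neumann and M. Haltmeier, *Analysis of the block coordinate descent method for linear ill-posed problems*, SIAM J. Imaging Sci., 12 (2019), pp. 1808–1832.

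[19] F. Schöpfer and D. A. Lorenz, *Linear convergence of the randomized sparse Kaczmarz method*, Math. Program., 173 (2019), pp. 509–536.

[20] W. Yin, S. Osher, D. Goldfarb and J. Darbon, *Bregman iterative algorithms for $\ell_1$-minimization with applications to compressed sensing*, SIAM J. Imaging Sci., 1 (2008), pp. 143–168.
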